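# Multi-Step Flows Give Nearly Optimal Generalization Bounds for Inductive Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In inductive knowledge graph completion, a subgraph reasoning model is trained on one knowledge graph and applied to another. Hwang, Lee, and Whang (2025) bound its inference risk by its training risk, a PAC-Bayesian term, and an optimal transport cost divided by the stability of the model. That bound omits a necessary term for the labels. Even when repaired, it is vacuous if the inference subgraphs lie far from the training subgraphs. We replace the transportation plan by a flow that may pass through unlabeled subgraphs. The resulting bound contains the repaired theorem as its one-step case, and its remainder can tend to zero while the transport cost tends to infinity. We then show that, for every pair of knowledge graphs, every complexity budget, and every confidence level above 15/16, no bound that lacks the inference labels can improve our worst-case remainder by more than a logarithmic factor. For a single model, the factor is a constant.

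## 1. Introduction

A knowledge graph (KG) stores facts as triplets, and knowledge graph completion (KGC) asks which unrecorded triplets are true. In the inductive setting, the questions concern a KG whose entities were never seen in training. Subgraph reasoning models handle this by scoring a triplet from the subgraph around it (Teru et al., 2020; Zhu et al., 2021; Zhang & Yao, 2022).

Hwang et al. (2025) analyzed these models through the Relational Tree Mover's Distance (RTMD) between subgraphs. They call the reciprocal $C_f$ of a model's Lipschitz constant its stability. Their main result charges the change of KG at roughly $W/(\gamma C_f)$, where $W$ is the average cost of matching inference subgraphs to training subgraphs and $\gamma$ is a margin.

This charge ignores how the inference subgraphs are placed relative to each other. Suppose a distant inference subgraph is joined to a training subgraph by a chain of similar, unlabeled subgraphs. A stable model cannot change its prediction along the chain without losing its margin somewhere, and this can be checked without labels. What matters is then how many chains share the same subgraphs, rather than how long they are.

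In this paper, we turn this observation into a generalization bound and prove that the bound is nearly the best possible for each pair of KGs. Our contributions are as follows:

- We show that the bound of Hwang et al. needs a term for the labels. We introduce *label roughness*, which covers the two standard ways of supplying one and does not grow under random label flips.
- We prove a PAC-Bayesian bound for every multi-step flow. One-step flows give the repaired transport bound. With short steps, the shift multiplies the margin errors instead of being added to them. Widely spread flows need no KL term.
- We prove that the remainder of the best flow, which is the value of a convex program, is optimal up to a factor $O(\log m)$, where $m$ is the number of inference triplets.
- We construct KGs on which the remainder of every one-step flow tends to at least one, while ours tends to zero.

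## 2. Related Work

**Generalization of Graph Models** The closest work is Hwang et al. (2025), which builds on the Tree Mover's Distance of Chuang & Jegelka (2022) and the PAC-Bayesian analysis of Ma et al. (2021). Vasileiou et al. (2025) treat link prediction through covering numbers. Park et al. (2026) give Wasserstein bounds for a random split of one graph, and Keriven & Viegas (2026) study graphs drawn from a common random model. We keep the setting of Hwang et al., in which the two KGs are fixed and arbitrary.

**Bounds under Distribution Shift** Transport bounds control the labels by the joint risk of the best predictor (Ben-David et al., 2010; Shen et al., 2018) or by their change across a coupling (Chen & Xia, 2026). Ma et al. (2021) assume Lipschitz label probabilities. Importance weighting (Cortes et al., 2010) and nearest-neighbor transfer (Kpotufe & Martinet, 2018) allow unequal weights on the training data. These methods compare a target point directly with source points, so they correspond to our one-step flows. Scoring target predictions against transported source labels is an idea of Courty et al. (2017).

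**Label Propagation** The idea that labels travel along chains of nearby unlabeled points is not ours. It underlies gradual adaptation (Kumar et al., 2020) and the expansion-based analyses of Wei et al. (2021) and Cai et al. (2021). Those works study particular training procedures under structural assumptions on the distributions. We assume nothing about the geometry, allow noisy labels, and give a lower bound for every instance.

**Origins of the Techniques** Optimal weighting for one linear functional over a convex class goes back to Donoho (1994); see Armstrong & Kolesár (2021) for Lipschitz classes. The single-model case of our lower bound follows that approach. The main additional difficulty here is the dependence on the complexity budget. Our roughness is a variant of the gradients of Hajłasz (1996), and congestion arguments are standard for Markov chains (Sinclair, 1992). Partitioning the dual metric of a flow problem follows Leighton & Rao (1999), and we adapt the random shifts of Miller et al. (2013) for this purpose.

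## 3. Inductive KGC by Subgraph Reasoning

### 3.1. Subgraphs, Models, and Distance

Let $I$ be the $n$ triplets to be predicted in the training KG, and $J$ the $m$ triplets to be predicted in the inference KG. Let $X$ be their disjoint union. Put $\mu_x=1/n$ on $I$ and $\mu_x=1/m$ on $J$.

An extractor assigns to each $x\in X$ a subgraph $S_x$ with initial entity embeddings and a query triplet $(h,q,t)$. Two subgraphs are *identical* if they agree up to renaming entities. A *model* $f$ gives a real score $f(x)$ that depends only on $S_x$ up to such renaming.

The main examples are Subgraph Message-Passing Neural Networks (SMPNNs). In each of $L$ layers, an SMPNN computes a message on every edge, aggregates the messages entering each entity, and updates that entity's embedding. It then reads out a score from the head, the tail, a pooled embedding of all entities, and $q$.

We write $d(x,x')=\mathrm{RTMD}(S_x,S_{x'})$ and recall its definition. The depth-$l$ computation tree of an entity has the depth-$(l-1)$ trees of its incoming neighbors as children, each tagged with its relation. The distance between trees with tags $r,r'$ and query relations $q,q'$ is the sum of three terms:

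1. the distance between the initial embeddings of the roots;
2. the penalty $(\mathbb 1[r\ne r']+\mathbb 1[q\ne q'])/|\mathcal R|^2$, where $\mathcal R$ is the set of relations;
3. a weight $w(l)>0$ times the cost of an optimal matching of the children.

Unequal multisets are padded with blank trees tagged by a virtual relation. RTMD adds the distance between the depth-$L$ head trees, the distance between the tail trees, and the cost of an optimal matching of all entity trees.

The *stability* $C_f$ is the largest $C$ such that $|f(x)-f(x')|\le d(x,x')/C$ on $X$.

### 3.2. Risks and the Transport Bound

Each $x$ has a label $y_x\in\{-1,+1\}$, and we put $p_x=\mathbb P(y_x=+1)$. The empirical training risk and expected inference risk at margin $\gamma$ are

$$\widehat{\mathcal L}_{\rm tr}(f,\gamma)=\frac1n\sum_{i\in I}\mathbb 1[y_if(i)\le\gamma],$$

$$\mathcal L_{\rm inf}(f,\gamma)=\frac1m\sum_{j\in J}\Big(p_j\mathbb 1[f(j)\le\gamma]+(1-p_j)\mathbb 1[-f(j)\le\gamma]\Big).$$

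The expected training risk $\mathcal L_{\rm tr}$ is defined in the same way as $\mathcal L_{\rm inf}$. Let $\mathrm{OT}$ be the total RTMD cost of an optimal matching between the two multisets of subgraphs, the smaller being padded with empty subgraphs. For a prior $\mathcal P$ and a posterior $\mathcal Q$ that perturbs the scores only slightly, Theorems 5.3 and 5.4 of Hwang et al. together assert that, with probability at least $1-\delta$,

$$\begin{aligned}\mathcal L_{\rm inf}(f,0)\le{}&\widehat{\mathcal L}_{\rm tr}(f,\gamma)+\frac1\lambda\Big(2KL(\mathcal Q\|\mathcal P)+\ln\frac4\delta+\frac{\lambda^2}{4n}\Big)\\&+\max\Big(0,\frac nm-1\Big)+\frac{4\,\mathrm{OT}}{\gamma C_f\max(n,m)}.\end{aligned}\tag{1}$$

**Proposition 3.1 (Necessity of a Label Term).** *Inequality (1) can fail with probability one, even when each label is a function of its subgraph.*

The argument in their Appendix D.2 treats matched subgraphs as if they had equal labels. Our counterexample is in Appendix A.

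## 4. Stability of Labels along Flows

### 4.1. Label Roughness

Fix any function $\omega:[0,\infty)\to[0,\infty)$. It specifies how much the label probability may change over a given distance at no charge.

**Definition 4.1 (Label Roughness).** The roughness $\mathrm{Ro}_\omega(p)$ is the minimum of $\sum_x\mu_xu_x$ over all $u\in[0,\infty)^X$ such that

$$|p_x-p_{x'}|\le\omega(d(x,x'))+u_x+u_{x'}\qquad\text{for all }x,x'\in X.$$

Taking $u\equiv1/2$ shows that the roughness never exceeds one.

**Proposition 4.2 (Examples of Small Roughness).**

*(a) If $p$ is $\alpha$-Lipschitz and $\omega(s)=\alpha s$, then $\mathrm{Ro}_\omega(p)=0$.*

*(b) If $\omega(s)=\mathbb 1[s>\rho]$, then $\mathrm{Ro}_\omega(p)\le\mathcal L_{\rm tr}(g,\gamma)+\mathcal L_{\rm inf}(g,\gamma)$ for every model $g$ with $2\gamma C_g\ge\rho$.*

*(c) Flipping each label independently with a common probability does not increase the roughness.*

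### 4.2. Flow Discrepancy

**Definition 4.3 (Flow).** A *path* $P$ is a sequence of distinct points of $X$ that starts in $J$ and ends in $I$. A step between consecutive points is *paid* if their subgraphs are not identical. Let $\omega(P)$ be the sum of $\omega(d(x,x'))$ over the paid steps. Let $N_x(P)$ be the number of paid steps having $x$ as an endpoint.

A *flow* $\phi$ gives each path a weight $\phi_P\ge0$, so that the paths starting at any one $j\in J$ weigh at most $1/m$ in total. It is *one-step* if it uses only paths with one step. We write $|\phi|$ for its total weight, $\pi_{ji}$ for the weight of the paths from $j$ to $i$, and $a_i=\sum_j\pi_{ji}$.

**Definition 4.4 (Congestion and Flow Discrepancy).** Given $\varepsilon\ge0$, let

$$\Lambda(\phi)=\max_{x\in X}\frac1{\mu_x}\sum_P\phi_PN_x(P),\qquad D(\phi)=1-|\phi|+\sum_P\phi_P\,\omega(P)+\varepsilon\Lambda(\phi).$$

The discrepancy charges for inference mass left unrouted, for the steps taken, and for congestion.

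**Lemma 4.5 (Change of Labels along a Flow).** *If identical subgraphs have equal $p_x$ and $\mathrm{Ro}_\omega(p)\le\varepsilon$, then*

$$1-|\phi|+\sum_{j,i}\pi_{ji}|p_j-p_i|\le D(\phi).$$

Appendix A contains the proofs for this section.

## 5. PAC-Bayesian Generalization Bound via Flows

### 5.1. Assumptions

**A.1** The subgraphs are fixed, identical subgraphs have equal $p_x$, and the training labels are independent.

**A.2** $\mathrm{Ro}_\omega(p)\le\varepsilon$.

Assumption A.1 is the label model of Hwang et al., with the independence used in their concentration step made explicit. Assumption A.2 only names a parameter, since every $p$ satisfies it for some $\varepsilon\le1$. We write $\mathcal Y(\omega,\varepsilon)$ for the set of all $p$ allowed by both assumptions. Flows and priors may depend on all the subgraphs, but not on the labels.

### 5.2. Generalization Bound

**Definition 5.1 (Transported Risk and Spread).** For a flow $\phi$, let

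$$\widehat{\mathcal L}_\phi(f,\gamma)=\sum_{j,i}\pi_{ji}\mathbb 1[y_if(j)\le\gamma],\qquad V(\phi)=\sum_j\Big(\sum_i\pi_{ji}^2\Big)^{1/2}.$$

The transported risk uses only training labels. If every inference triplet is spread evenly over $N$ training triplets, then $V(\phi)\le1/\sqrt N$.

We split a flow into two flows, $\phi=\phi'+\phi''$, and use primes for the corresponding $\pi$ and $a$. Label noise in the first part is controlled by its spread, and in the second part by the KL divergence. Put

$$A_\delta(\phi')=\tfrac12V(\phi')+\|a'\|_2\sqrt{\tfrac12\ln\tfrac1\delta}.$$

**Theorem 5.2 (Generalization Bound via Flows).** *Assume A.1 and A.2. Fix a flow $\phi=\phi'+\phi''$, a prior $\mathcal P$, and $\gamma,\lambda>0$. With probability at least $1-2\delta$, every parameter $\mathbf w$ and posterior $\mathcal Q$ with*

$$\mathbb P_{\widetilde{\mathbf w}\sim\mathcal Q}\Big(\max_{j\in J}|f_{\widetilde{\mathbf w}}(j)-f_{\mathbf w}(j)|<\frac\gamma4\Big)\ge\frac12$$

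*satisfy*

$$\mathcal L_{\rm inf}(f_{\mathbf w},0)\le\widehat{\mathcal L}_\phi\Big(f_{\mathbf w},\frac\gamma2\Big)+D(\phi)+A_\delta(\phi')+\frac{2KL(\mathcal Q\|\mathcal P)+\ln(4/\delta)}\lambda+\frac{\lambda\|a''\|_2^2}8.$$

*If either part of the flow is zero, the probability is at least $1-\delta$. If $\phi''=0$, the last two terms can be omitted and the bound holds for all models.*

The proof is in Appendix B.1.

### 5.3. Upper Bound of the Transported Risk

Stability converts the transported risk into a training risk. Let $M_\gamma(f)=\sum_x\mu_x\mathbb 1[|f(x)|\le\gamma]$, which can be computed without labels. Call a step *long* if its RTMD exceeds $\gamma C_f/2$.

**Theorem 5.3 (Transported Risk of a Stable Model).** *For every flow and every model,*

$$\widehat{\mathcal L}_\phi\Big(f,\frac\gamma2\Big)\le\sum_ia_i\mathbb 1[y_if(i)\le\gamma]+\sum_{P\text{ with a long step}}\phi_P+\Lambda(\phi)M_\gamma(f).$$

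*For a one-step flow, the last term can be omitted.*

**Corollary 5.4 (Additive and Multiplicative Shift).** *In the setting of Theorem 5.2, write $f=f_{\mathbf w}$ and $\mathcal K=2KL(\mathcal Q\|\mathcal P)+\ln(4/\delta)$. Each bound below holds with probability at least $1-\delta$.*

*(a) If $\omega(s)\le\alpha s$ and $n\ge m$, then*

$$\mathcal L_{\rm inf}(f,0)\le\widehat{\mathcal L}_{\rm tr}(f,\gamma)+\frac{\mathcal K}\lambda+\frac\lambda{8n}+\Big(1-\frac mn\Big)+\Big(\frac2{\gamma C_f}+\alpha\Big)\frac{\mathrm{OT}}n+\varepsilon.$$

*For any $n$ and $m$, the term $1-m/n$ can be removed if $\mathrm{OT}/n$ is replaced by the 1-Wasserstein distance between the uniform distributions on $I$ and $J$.*

*(b) Let $\omega(s)=\mathbb 1[s>\rho]$. Suppose a flow of total weight one uses only steps of RTMD at most $\rho$, and has $\Lambda(\phi)\le\Lambda$ and $\max_ia_i\le\Lambda/n$. If $\gamma C_f\ge2\rho$, then*

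$$\mathcal L_{\rm inf}(f,0)\le\Lambda\Big(\widehat{\mathcal L}_{\rm tr}(f,\gamma)+M_\gamma(f)+\varepsilon\Big)+\frac{\mathcal K}\lambda+\frac{\lambda\Lambda}{8n}.$$

Part (a) repairs (1). Apart from the label terms involving $\alpha$ and $\varepsilon$, each of its terms is at most its counterpart there. Part (b) has no additive transport cost. The proofs are in Appendix B.2.

### 5.4. Optimality of the Bound

For a complexity budget $k$ and a confidence budget $\tau$, define

$$\Delta(k,\tau)=\min_{\phi=\phi'+\phi''}\Big\{D(\phi)+\sqrt\tau\,\|a\|_2+V(\phi')+\sqrt k\,\|a''\|_2\Big\}.\tag{2}$$

Using one edge flow for each origin and each of the two parts, (2) becomes a second-order cone program of polynomial size. Path decomposition shows that the two formulations agree, since discarding cycles does not increase the objective.

We compare (2) with every possible bound that does not see the inference labels.

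**Definition 5.5 (Certificate).** A *$\delta$-certificate* for a family of models maps the training labels to a number $B(f)$ for each member $f$. For every $p\in\mathcal Y(\omega,\varepsilon)$, with probability at least $1-\delta$, it must satisfy $\mathcal L_{\rm inf}(f,0)\le B(f)$ for all members at once. It may depend in any way on the KGs, the family, $\omega$, and $\varepsilon$.

**Theorem 5.6 (Optimality for Every Pair of KGs).** *There is an absolute constant $c>0$ with the following property. Fix any two KGs with their extracted subgraphs, any $\omega$ and $\varepsilon$, an integer $k\ge0$, and $0<\delta\le1/16$. Put $\tau=\ln(1/\delta)$ and $\Delta=\Delta(k,\tau)$.*

*(a) Let $\phi$ attain (2). For every prior and every $p\in\mathcal Y(\omega,\varepsilon)$, with probability at least $1-\delta$, all $\mathcal Q$ with $KL(\mathcal Q\|\mathcal P)\le k$ satisfy*

$$\Big|\mathbb E_{\mathbf w\sim\mathcal Q}\big[\mathcal L_{\rm inf}(f_{\mathbf w},0)-\widehat{\mathcal L}_\phi(f_{\mathbf w},0)\big]\Big|\le2\Delta.$$

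*In particular, $B(f)=\widehat{\mathcal L}_\phi(f,0)+2\Delta$ is a $\delta$-certificate for any family of at most $2^k$ models. With probability at least $1-\delta$, it exceeds the risk of no member by more than $4\Delta$.*

*(b) There is a family of at most $2^k$ models such that, for every $\delta$-certificate $B$, some member $f$ and some $p\in\mathcal Y(\omega,\varepsilon)$ satisfy*

$$\mathbb P\Big(B(f)-\mathcal L_{\rm inf}(f,0)\ge\frac{c\,\Delta}{\ln(10m)}\Big)>\frac1{16}.$$

*If $k\le\tau$, the factor $\ln(10m)$ can be omitted. If RTMD is positive between non-identical extracted subgraphs, the models can be taken to be SMPNNs.*

The proof is in Appendix C. The theorem holds separately for each pair of KGs. Its worst case is over the label distribution and the family of models.

## 6. Comparing Flows with Optimal Transport

The next example describes a model trained on small subgraphs and applied to subgraphs of many larger sizes.

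**Proposition 6.1 (Separation).** *There are constants $\rho,\kappa>0$, depending only on the parameters of RTMD, with the following property. Let $\omega(s)=\mathbb 1[s>\rho]$. For every integer $K\ge1$, even $n$, and $m$ divisible by $2K$, there is a pair of KGs such that:*

*(a) Every one-step flow has $D(\phi)\ge1-\kappa/K$. If $n=m$, the last term of (1) is at least $K/\kappa$ for every model that scores one training subgraph above $\gamma$ and another below $-\gamma$.*

*(b) Under A.1 and A.2, with probability at least $1-\delta$, every model with $\gamma C_f\ge2\rho$ satisfies*

$$\mathcal L_{\rm inf}(f,0)\le\widehat{\mathcal L}_{\rm tr}(f,\gamma)+2K\big(M_\gamma(f)+\varepsilon\big)+\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt{2n}}.$$

*(c) Some SMPNN meets the conditions in both (a) and (b) and has $M_\gamma(f)=0$. Labels obtained from its signs by independent flips at any common rate have roughness zero.*

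One-step flows include full and partial transportation plans, importance weights, and nearest-neighbor weights. As $K$ and $n$ grow, all of them give a trivial bound here, and the shift term of (1) diverges. For the model and labels in (c), our remainder is $O(n^{-1/2})$, with no dependence on $K$ or on a KL divergence. The construction is in Appendix D.

## 7. Conclusion and Future Works

We replaced the transport term in the stability bound for inductive KGC by a flow discrepancy. The new bound contains the repaired transport bound, can be informative at arbitrarily large transport cost, and is nearly optimal for every pair of KGs.

Three questions remain. A logarithmic gap separates the upper and lower bounds when $k>\tau$. The lower bound uses noisy labels, so smaller sampling terms may be possible when the noise is known to be low. Finally, we have not measured congestion or roughness on benchmark KGs.

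## Impact Statement

This work is theoretical. The roughness involves the unknown inference labels, so a numerical certificate is only as reliable as the value of $\varepsilon$ supplied to it.

## A. Proofs for Sections 3 and 4

### A.1. Proof for Proposition 3.1

Let $n=m$, and let every subgraph consist of an isolated head and tail with fixed initial embeddings. Training triplets have query relation $q_1$ and label $+1$. Inference triplets have query relation $q_2\ne q_1$ and label $-1$. Let $d_0>0$ be the RTMD between the two kinds of subgraph.

Take the SMPNN whose readout is $2\gamma+(\gamma/16)\mathbb 1[q=q_2]$, and let $\mathcal P=\mathcal Q$ be the point mass at it. Then $\widehat{\mathcal L}_{\rm tr}(f,\gamma)=0$, $C_f=16d_0/\gamma$, and $\mathrm{OT}=nd_0$. With $\lambda=\sqrt n$, the right side of (1) equals

$$\frac{\ln(4/\delta)+1/4}{\sqrt n}+\frac14.$$

This is less than one for large $n$, while the left side equals one. ∎

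### A.2. Proof for Proposition 4.2

For (a), take $u=0$.

For (b), take $u_x=\mathbb P(y_xg(x)\le\gamma)$. Then $\sum_x\mu_xu_x$ is the stated sum of risks. We only need to check pairs with $d(x,x')\le\rho$, and these have $|g(x)-g(x')|\le2\gamma$. If $|g|\le\gamma$ at either point, then $u=1$ there and the constraint holds. Otherwise the two scores have the same sign. Then either $u=1-p$ at both points or $u=p$ at both points, and $|p_x-p_{x'}|\le u_x+u_{x'}$.

For (c), flipping with probability $\vartheta$ multiplies each difference $p_x-p_{x'}$ by $1-2\vartheta\in[-1,1]$. ∎

### A.3. Proof for Lemma 4.5

Let $u$ attain the roughness. Only paid steps change $p$. Hence a path $P$ from $j$ to $i$ satisfies

$$|p_j-p_i|\le\omega(P)+\sum_xN_x(P)u_x.$$

Multiply by $\phi_P$ and sum over paths. The terms involving $u$ total at most $\Lambda(\phi)\sum_x\mu_xu_x\le\varepsilon\Lambda(\phi)$. ∎

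## B. Proofs for the Generalization Bound

### B.1. Proof for Theorem 5.2

**Lemma B.1 (Bound for Stochastic Models).** *Assume A.1 and A.2. Fix $\phi=\phi'+\phi''$, a prior $\mathcal P$, $\lambda>0$, and $\theta\ge0$. With probability at least $1-2\delta$, every $\mathcal Q$ satisfies*

$$\mathbb E_{\mathcal Q}\big[\mathcal L_{\rm inf}(f,\theta)-\widehat{\mathcal L}_\phi(f,\theta)\big]\le D(\phi)+A_\delta(\phi')+\frac{KL(\mathcal Q\|\mathcal P)+\ln(1/\delta)}\lambda+\frac{\lambda\|a''\|_2^2}8.$$

*With probability at least $1-3\delta$, the same bound holds for the absolute value of the left side. A part of the flow that is zero contributes neither its terms nor its failure probability.*

*Proof.* For a model $f$, put

$$\ell_j(s)=s\,\mathbb 1[f(j)\le\theta]+(1-s)\,\mathbb 1[-f(j)\le\theta].$$

This is an affine map from $[0,1]$ to $[0,1]$, with slope $\beta_j(f)\in\{-1,0,1\}$. Let $\xi_i=p_i-\mathbb 1[y_i=+1]$. Then

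$$\begin{aligned}\mathcal L_{\rm inf}(f,\theta)-\widehat{\mathcal L}_\phi(f,\theta)={}&\sum_j\Big(\frac1m-\sum_i\pi_{ji}\Big)\ell_j(p_j)+\sum_{j,i}\pi_{ji}\beta_j(p_j-p_i)\\&+\sum_{j,i}\pi'_{ji}\beta_j\xi_i+\sum_{j,i}\pi''_{ji}\beta_j\xi_i.\end{aligned}$$

By Lemma 4.5, the first two sums together have absolute value at most $D(\phi)$.

For every model, the third sum has absolute value at most $G=\sum_j|\sum_i\pi'_{ji}\xi_i|$. The $\xi_i$ are independent and centered, with variance at most $1/4$. Thus $\mathbb EG\le V(\phi')/2$. Changing $y_i$ changes $G$ by at most $a'_i$. McDiarmid's inequality gives $G\le A_\delta(\phi')$ with probability at least $1-\delta$.

Call the fourth sum $W_f$. The coefficient of $\xi_i$ in it has absolute value at most $a''_i$, and $\xi_i$ ranges over an interval of length one. Hoeffding's lemma gives $\mathbb Ee^{\lambda W_f}\le e^{\lambda^2\|a''\|_2^2/8}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

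$$\ln\mathbb E_{\mathcal P}e^{\lambda W_f}\le\frac{\lambda^2\|a''\|_2^2}8+\ln\frac1\delta.$$

The Donsker–Varadhan inequality $\lambda\mathbb E_{\mathcal Q}W_f\le KL(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}e^{\lambda W_f}$ proves the first claim. Repeating this step for $-W_f$ proves the second. If a part of the flow is zero, its sum vanishes identically. ∎

We pass to deterministic models by the conditioning argument of Neyshabur et al. (2018). Let $\mathcal Q_1$ be $\mathcal Q$ conditioned on the event in Theorem 5.2, whose probability is $b\ge1/2$. If $b<1$, let $\mathcal Q_2$ be $\mathcal Q$ conditioned on the complement. Then

$$KL(\mathcal Q\|\mathcal P)=bKL(\mathcal Q_1\|\mathcal P)+(1-b)KL(\mathcal Q_2\|\mathcal P)+b\ln b+(1-b)\ln(1-b).$$

Hence $KL(\mathcal Q_1\|\mathcal P)\le2KL(\mathcal Q\|\mathcal P)+\ln4$, which also holds if $b=1$. For $\widetilde{\mathbf w}\sim\mathcal Q_1$, we have

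$$\mathcal L_{\rm inf}(f_{\mathbf w},0)\le\mathcal L_{\rm inf}(f_{\widetilde{\mathbf w}},\gamma/4),\qquad\widehat{\mathcal L}_\phi(f_{\widetilde{\mathbf w}},\gamma/4)\le\widehat{\mathcal L}_\phi(f_{\mathbf w},\gamma/2).$$

Apply Lemma B.1 to $\mathcal Q_1$ with $\theta=\gamma/4$. If $\phi''=0$, apply its proof directly to each model with $\theta=0$, and use $\widehat{\mathcal L}_\phi(f,0)\le\widehat{\mathcal L}_\phi(f,\gamma/2)$. ∎

### B.2. Proofs for Theorem 5.3 and Corollary 5.4

Consider a path from $j$ to $i$ with $y_if(j)\le\gamma/2$. If $y_if(i)\le\gamma$, the first term of Theorem 5.3 counts it.

Otherwise, let $x$ be the last point on the path with $y_if(x)\le\gamma$, and let $x'$ be the next point. The step $(x,x')$ is paid, since its two scores differ. If it is long, the second term counts the path.

If the step is not long, then $y_if(x)>\gamma/2$. Hence $|f(x)|\le\gamma$ and $x\ne j$, which is impossible on a one-step path. In general, the weight of these remaining paths is at most

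$$\sum_{x:|f(x)|\le\gamma}\ \sum_P\phi_PN_x(P)\le\Lambda(\phi)M_\gamma(f).$$

This proves Theorem 5.3.

For Corollary 5.4, take $\phi'=0$ and combine Theorems 5.2 and 5.3.

In (a), an optimal matching pairs each of the $m$ inference subgraphs with a different training subgraph. Give each pair weight $1/n$. Then

$$|\phi|=m/n,\qquad a_i\le1/n,\qquad\|a\|_2^2\le1/n,\qquad\Lambda(\phi)\le1,\qquad\sum_{j,i}\pi_{ji}d(j,i)\le\mathrm{OT}/n.$$

By Markov's inequality, the long steps weigh at most $2\,\mathrm{OT}/(\gamma C_fn)$. For the variant, use an optimal coupling of the uniform distributions. It has $|\phi|=1$, $a_i=1/n$, and $\Lambda(\phi)\le1$.

In (b), no step is long, $D(\phi)\le\Lambda\varepsilon$, and $\|a\|_2^2\le(\max_ia_i)\sum_ia_i\le\Lambda/n$. ∎

## C. Proof for Theorem 5.6

### C.1. Upper Bound

Apply the two-sided form of Lemma B.1 with $\theta=0$ and with $\delta/3$ in place of $\delta$. Note that $\ln(3/\delta)\le2\tau$. If $a''\ne0$, take $\lambda=\sqrt{8(k+2\tau)}/\|a''\|_2$. The remainder is at most

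$$D(\phi)+\tfrac12V(\phi')+\sqrt\tau\,\|a'\|_2+(\sqrt k+\sqrt\tau)\|a''\|_2\le2\Delta,$$

because $\|a'\|_2,\|a''\|_2\le\|a\|_2$. For a finite family, use the uniform prior and point-mass posteriors. Their KL divergence is at most $k\ln2$. This proves (a).

For (b), we dualize (2) and build hard label distributions from the dual solution. For a function $\Psi$ on $X$, write

$$\|\Psi\|_I^2=\sum_{i\in I}\Psi(i)^2,\qquad\langle\Psi\rangle=\frac1m\sum_{j\in J}\Psi(j).$$

### C.2. The Dual Problem

For $u\ge0$, give a paid step $(x,x')$ length $\omega(d(x,x'))+u_x+u_{x'}$, and give every other step length zero. Let $d_u$ be the resulting shortest-path pseudo-metric on $X$. If $\sum_x\mu_xu_x\le\varepsilon$, then every $p:X\to[0,1]$ that is 1-Lipschitz for $d_u$ belongs to $\mathcal Y(\omega,\varepsilon)$.

**Lemma C.1 (Dual Solution).** *There are $u\ge0$ with $\sum_x\mu_xu_x\le\varepsilon$, numbers $H_j\in[0,1]$ for $j\in J$ with average $\Delta$, and nonnegative vectors $v,z,\zeta_j\in\mathbb R^I$ with*

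$$\|v\|_2\le\sqrt\tau,\qquad\|z\|_2\le\sqrt k,\qquad\|\zeta_j\|_2\le1,$$

*such that, for all $j\in J$ and $i\in I$,*

$$(H_j-d_u(j,i))_+\le v_i+\min(z_i,\zeta_{ji}).\tag{3}$$

*Proof.* The objective in (2) is the maximum, over all $u,v,z,\zeta$ satisfying the stated sign and size constraints, of

$$1-|\phi|+\sum_P\phi_P\Big(\omega(P)+\sum_xN_x(P)u_x\Big)+\sum_ia_iv_i+\sum_{j,i}\pi'_{ji}\zeta_{ji}+\sum_ia''_iz_i.$$

This expression is affine in $(\phi',\phi'')$ and affine in $(u,v,z,\zeta)$. Both range over compact convex sets, so the minimax theorem lets us exchange the minimum and the maximum.

Fix maximizing dual variables. The mass $1/m$ at each $j$ can be left unrouted, or sent along a shortest path in either part of the flow. Its least cost per unit is therefore

$$H_j=\min\Big\{1,\ \min_{i\in I}\big[d_u(j,i)+v_i+\min(z_i,\zeta_{ji})\big]\Big\}.$$

These numbers have average $\Delta$ and satisfy (3). ∎

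From now on, "Lipschitz" refers to this $d_u$. Define heights and cones by

$$h_j=H_j/3,\qquad Z_j(x)=(h_j-d_u(j,x))_+.$$

By (3),

$$\big\|\max_{j\in J}Z_j\big\|_I\le\sqrt\tau+\sqrt k.\tag{4}$$

Call $j$ *heavy* if $\|Z_j\|_I>1$, and *light* otherwise. A maximum over no cones is zero.

### C.3. Heavy and Light Cones

**Lemma C.2 (Heavy Cones).** $\|\max_{j\text{ heavy}}Z_j\|_I\le2\sqrt\tau$.

*Proof.* We use a Vitali covering argument. Go through the heavy points in decreasing order of $H_j$. Keep $j$ if its ball $O_j=\{x:d_u(j,x)<h_j\}$ is disjoint from the balls already kept.

For a kept point $s$ and $i\in O_s\cap I$, (3) gives $3Z_s(i)\le v_i+\zeta_{si}$. Since $Z_s$ vanishes outside $O_s$ and $\|Z_s\|_I>1$, the restriction of $v$ to $O_s$ has norm greater than two. The kept balls are disjoint, so at most $\tau/4$ points are kept.

For every heavy $j$, some kept $s$ has $H_s\ge H_j$ and $O_s\cap O_j\ne\emptyset$. Then $d_u(j,s)<2H_s/3$, and so

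$$Z_j(i)\le(H_s-d_u(s,i))_+\le v_i+\zeta_{si}\qquad(i\in I).$$

The coordinatewise maximum of the kept vectors $\zeta_s$ has norm at most $\sqrt{\tau/4}$. The required norm is therefore at most $\sqrt\tau+\sqrt{\tau/4}$. ∎

**Lemma C.3 (Light Cones).** *Let $k>\tau$ and $\Gamma=\ln(10m)$. There are functions $\Psi_1,\dots,\Psi_k:X\to[0,1]$ with disjoint supports such that:*

1. *$\|\Psi_g\|_I\le3$ for each $g$;*
2. *$\sum_g\sigma_g\Psi_g$ is 2-Lipschitz for every $\sigma\in\{-1,+1\}^k$;*
3. *$\big\langle\sum_g\Psi_g\big\rangle\ge\dfrac1{32\Gamma m}\displaystyle\sum_{j\text{ light}}h_j$.*

*Proof.* Let $J_0$ be the set of light points with $h_j>0$. If it is empty, take all the functions to be zero. Otherwise, draw independent standard exponential variables $E_s$ for $s\in J_0$, and put

$$U_s(x)=\Big(\frac12+\frac{E_s}{2\Gamma}\Big)h_s-d_u(s,x).$$

Add one extra function $U_0\equiv0$. For $s\in J_0$, define

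$$\psi_s=\Big(U_s-\max_{s'\in(J_0\cup\{0\})\setminus\{s\}}U_{s'}\Big)_+.$$

*Signed sums.* The $\psi_s$ have disjoint supports, and each is 2-Lipschitz. If $\psi_s(x)>0$ and $\psi_{s'}(x')>0$ with $s\ne s'$, then

$$\psi_s(x)+\psi_{s'}(x')\le(U_s-U_{s'})(x)-(U_s-U_{s'})(x')\le2d_u(x,x').$$

Hence every signed sum of the $\psi_s$ is 2-Lipschitz.

*Retained mass.* Let $\mathcal G$ be the event that all $E_s\le\Gamma$. It has probability at least $0.9$. On $\mathcal G$, we have $\psi_s\le Z_s$ for every $s$.

Fix $j\in J_0$. Put $b=h_j/(16\Gamma)$ and $T=\{s\in J_0:h_s\ge h_j/4\}$, a set that contains $j$. For $s\in T$, let $R_s$ be the maximum of $U_{s'}(j)$ over $s'\in T\setminus\{s\}$, or $-\infty$ if there is no such $s'$.

An exponential variable satisfies $\mathbb P(E>x+x')\ge e^{-x'}\mathbb P(E>x)$ for all real $x$ and all $x'\ge0$. Conditioning on the other variables gives

$$\mathbb P\big(U_s(j)>R_s+b\big)\ge e^{-2\Gamma b/h_s}\,\mathbb P\big(U_s(j)>R_s\big)\ge e^{-1/2}\,\mathbb P\big(U_s(j)>R_s\big).$$

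Ties have probability zero. Summing over $s\in T$ shows that, with probability at least $e^{-1/2}>0.6$, one member of $T$ leads all the others at $j$ by more than $b$.

The leader's value is at least $U_j(j)\ge h_j/2$. On $\mathcal G$, every function indexed outside $T$, including $U_0$, is at most $h_j/4$. Since $b\le h_j/4$, with probability at least $1/2$ both $\mathcal G$ and $\sum_s\psi_s(j)\ge b$ hold. Averaging over $j$, some outcome in $\mathcal G$ satisfies

$$\Big\langle\sum_s\psi_s\Big\rangle\ge\frac1{32\Gamma m}\sum_{j\in J_0}h_j.$$

Fix that outcome.

*Grouping.* Each $\|\psi_s\|_I^2$ is at most one, because $s$ is light. By disjointness and (4), their sum is at most $4k$. Collect the functions greedily, closing a group once its squared norms total at least four. There are at most $k$ closed groups, each with total at most five.

Add any leftover functions to the last closed group, or let them form the only group. Every total is now at most nine. Let the $\Psi_g$ be the group sums, adding zero functions if there are fewer than $k$ groups. ∎

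### C.4. Testing Arguments

**Lemma C.4 (One Model).** *Let $\Psi:X\to[0,1]$ be 1-Lipschitz with $\|\Psi\|_I\le2\sqrt\tau$. Let $B$ be a $\delta$-certificate for the model $f\equiv1$. Under $p\equiv1/2$, with probability at least $1/2$,*

$$B(f)-\mathcal L_{\rm inf}(f,0)\ge\langle\Psi\rangle/8.$$

*Proof.* Both $p^0\equiv1/2$ and $p^1=1/2-\Psi/8$ belong to $\mathcal Y(\omega,\varepsilon)$. The risks of $f$ under them are $1/2$ and $1/2+\langle\Psi\rangle/8$. Their training label distributions satisfy

$$KL(\mathbb P_0\|\mathbb P_1)=-\frac12\sum_{i\in I}\ln\Big(1-\frac{\Psi(i)^2}{16}\Big)\le\frac{\|\Psi\|_I^2}{16}\le\frac\tau4.$$

The event $F=\{B(f)<1/2+\langle\Psi\rangle/8\}$ has $\mathbb P_1(F)\le\delta$. The data processing inequality gives $\tau/4\ge\tau\,\mathbb P_0(F)-\ln2$. Since $\tau\ge4\ln2$, we get $\mathbb P_0(F)\le1/2$. ∎

**Lemma C.5 (Many Models).** *Given the functions of Lemma C.3, there is a family of at most $2^k$ models with the following property. For every $\delta$-certificate $B$, some member $f$ and some $p\in\mathcal Y(\omega,\varepsilon)$ satisfy*

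$$\mathbb P\Big(B(f)-\mathcal L_{\rm inf}(f,0)\ge\frac1{96}\Big\langle\sum_g\Psi_g\Big\rangle\Big)>\frac1{16}.$$

*Proof.* We use Assouad's method (see Tsybakov, 2009). For $\sigma\in\{-1,+1\}^k$, put

$$p^\sigma=\frac12+\frac1{24}\sum_g\sigma_g\Psi_g\in\mathcal Y(\omega,\varepsilon).$$

Let $f_\sigma$ equal $\sigma_g$ on the support of $\Psi_g$, and one elsewhere. Identical subgraphs have $d_u$-distance zero, so they receive equal scores and $f_\sigma$ is a model.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $g$. Bounding each Bernoulli KL divergence by the $\chi^2$ divergence gives

$$KL(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\frac{17\|\Psi_g\|_I^2}{24^2}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Thus, when $\sigma$ is uniform, every estimator gets each coordinate wrong with probability at least $1/4$.

Let $\widehat\sigma$ minimize $B(f_{\sigma'})$ over $\sigma'$, with ties broken by a fixed rule. Under $p^\sigma$, put

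$$Y=\mathcal L_{\rm inf}(f_{\widehat\sigma},0)-\mathcal L_{\rm inf}(f_\sigma,0)=\frac1{12}\sum_{g:\widehat\sigma_g\ne\sigma_g}\langle\Psi_g\rangle.$$

Let $Y_{\max}=\langle\sum_g\Psi_g\rangle/12$. We have $0\le Y\le Y_{\max}$ and $\mathbb EY\ge Y_{\max}/4$. Hence $\mathbb P(Y\ge Y_{\max}/8)\ge1/7$. Whenever the certificate holds,

$$B(f_\sigma)\ge B(f_{\widehat\sigma})\ge\mathcal L_{\rm inf}(f_{\widehat\sigma},0)=\mathcal L_{\rm inf}(f_\sigma,0)+Y.$$

The required event therefore has probability at least $1/7-1/16>1/16$ on average over $\sigma$. It does so for at least one $\sigma$. ∎

### C.5. Completing the Lower Bound

If $k\le\tau$, take $\Psi=\max_jZ_j$. It is 1-Lipschitz, has $\langle\Psi\rangle\ge\Delta/3$, and has $\|\Psi\|_I\le2\sqrt\tau$ by (4). Lemma C.4 gives an excess of at least $\Delta/24$.

If $k>\tau$, either the heavy points or the light points contribute at least $\Delta/6$ to the average of the $h_j$. In the heavy case, Lemmas C.2 and C.4 give an excess of at least $\Delta/48$. In the light case, Lemmas C.3 and C.5 give at least $\Delta/(18432\,\Gamma)$.

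It remains to realize the models as SMPNNs. We use the injective construction of Xu et al. (2019), with relations included. Only finitely many inputs occur at each layer. Let each message be a one-hot code of the sender's embedding and the edge relation, and aggregate by summation. Let each update be a one-hot code of the previous embedding and the aggregate. Use summation for the global pooling.

By induction, equal layer-$l$ embeddings imply equal depth-$l$ computation trees. Equal arguments of the readout therefore imply RTMD zero, and hence identical subgraphs by hypothesis. The readout can thus be assigned the required scores. Each of these maps extends from its finite domain to a Lipschitz map on Euclidean space. ∎

## D. Proof for Proposition 6.1

Use the relations $q,r_+,r_-$ and constant initial embeddings. A *star* of type $\pm$ and size $s$ has an isolated head, query relation $q$, and a tail that receives $s$ edges of relation $r_\pm$ from distinct leaves. Each KG will be a disjoint union of stars. The extractor returns the one-hop neighborhoods of the head and tail.

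Put $\kappa_1=w(L)/9$. In a matching of the children of two tails, every pair with different tags costs at least $1/9$. Thus stars of sizes $s$ and $s'$ have RTMD at least $\kappa_1|s-s'|$. If their types differ, their RTMD is at least $\kappa_1\max(s,s')$.

For stars of the same type and consecutive sizes, match corresponding entities and match the extra leaf to a blank tree. This bounds their RTMD by a constant $\rho$ that does not depend on the size.

Let $s_0=\lceil8\rho/\kappa_1\rceil$. The training KG has $n/2$ stars of each type, all of size $s_0$. The inference KG has $m/(2K)$ stars of each type and each size $s_0+1,\dots,s_0+K$. Let $\kappa_0$ be the RTMD between the two types of training star, and put $\kappa=\max(\rho/\kappa_1,\ \kappa_0/(4\kappa_1))$.

**(a)** At most a fraction $\rho/(\kappa_1K)$ of the inference stars lie within $\rho$ of a training star. A one-step flow either leaves the remaining mass unrouted or pays $\omega=1$ for it. This gives the first claim.

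For the second, $\mathrm{OT}/n\ge\kappa_1K/2$. The condition on the scores forces $2\gamma C_f\le\kappa_0$. The last term of (1) is therefore at least $4\kappa_1K/\kappa_0$.

**(b)** Route the mass of each inference star through uniformly chosen stars of its type, lowering the size by one at each step. End at a uniformly chosen training star of that type. This flow has total weight one, and all its steps have RTMD at most $\rho$.

For each type and inference size, at most $1/2$ of the weight visits that size, and it is shared equally among $m/(2K)$ stars. Since $N_x(P)\le2$, the congestion at an inference star is at most $2K$. At a training star it is one. Moreover,

$$a_i=1/n,\qquad V(\phi)=\sqrt{2/n},\qquad D(\phi)\le2K\varepsilon.$$

Apply Theorem 5.2 with $\phi'=\phi$, and then Theorem 5.3.

**(c)** Send the message $\pm1$ along relation $r_\pm$, and sum the messages at the tail. Clip the sum to $[-1,1]$ and multiply it by $2\gamma$. This SMPNN scores a star $\pm2\gamma$ according to its type, so $M_\gamma(f)=0$.

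Stars of different types are at RTMD at least $\kappa_1s_0\ge8\rho$, which gives $\gamma C_f\ge2\rho$. After independent flips of its signs, $p$ is constant on each type. Since the types are more than $\rho$ apart, $u=0$ is feasible in Definition 4.1. ∎
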